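\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sr}{\mathcal{C}_{\rm sr}}
\newcommand{\us}{\mathcal{C}_{\rm us}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\rkr}{{\text{\rm rank-}r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Guided Newton's Iteration Converges Quadratically\\
near Ultrasingular Zeros}
\author{Claude}
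\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng's rank-$r$ Newton's iteration converges quadratically near a semiregular
zero. Semiregularity fails wherever solution branches cross or form a cusp or a
cone. We add to the iteration a safeguard that uses only the mapping and its
Jacobian, has no parameters, and is inactive near semiregular zeros. For
holomorphic systems of any shape, we determine exactly the zeros near which the
resulting iteration converges quadratically from almost every initial iterate.
They are characterized by a condition on the normal cone of the solution set.
The condition holds at all semiregular zeros, at all singularities of reduced
local complete intersections, and at further singularities where, for instance,
branches of different dimensions meet. The limit is almost always a semiregular
zero, its rank is found automatically, and the number of safeguard steps obeys a
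polynomial tail bound. The proof rests on a volume that the safeguard nearly
preserves.
\end{abstract}

\section{Introduction}

A Newton's iteration started near a singular point of a solution set does not
need to resolve the singularity in order to converge fast. It only needs to miss
it. This paper shows how a first-order iteration can be made to miss it with
probability one.

Let $f$ map an open subset of $\F^m$ to $\F^n$, where $\F=\R$ or $\C$, and let
$J$ be its Jacobian. Zeng \cite{Zeng} introduced the \emph{rank-$r$ Newton's
iteration}
\begin{equation}\label{ni}
 z_{j+1}=N_r(z_j):=z_j-J_\rkr(z_j)^\dagger f(z_j),\qquad j=0,1,\ldots,
\end{equation}
where $J_\rkr^\dagger$ is the Moore--Penrose inverse of the rank-$r$ truncated
singular value decomposition (SVD) of $J$. A zero $x_*$ with $\rank J(x_*)=r$ is
\emph{semiregular} if the nearby zeros form a manifold of dimension $m-r$, and
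\emph{ultrasingular} otherwise. The main theorem of \cite{Zeng}, Theorem~4.1
there, states that from every point near a semiregular zero the iteration
(\ref{ni}) converges quadratically to a nearby semiregular zero.

Near an ultrasingular zero that theorem covers only the initial iterates lying
in some neighborhood of the semiregular zeros, and this neighborhood shrinks as
the singularity is approached. The difficulty is real. Even where three lines
cross in $\C^2$, there can be an open cone of initial iterates from which
(\ref{ni}) does not converge quadratically to any zero (Example~\ref{e:cycle}).

We launch (\ref{ni}) from the successive points of a \emph{guide}
\begin{equation}\label{guide}
 y_{k+1}=\Phi_k(y_k):=y_k-\tfrac12\big(I+k\,J(y_k)^\h J(y_k)\big)^{-1}
 J(y_k)^\h f(y_k),
\end{equation}
which starts at the initial iterate $x_0$ with $k\approx\|f(x_0)\|^{-2}$, and we
return to the guide whenever Newton's iteration fails a simple test. For
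holomorphic $f$ we introduce \emph{almost semiregular} zeros and prove the
following (Theorems~\ref{t:main} and~\ref{t:conv}).
\begin{quote}
The guided iteration converges quadratically from almost every initial iterate
near a zero $x_*$ if and only if $x_*$ is almost semiregular. In that case it
almost always becomes (\ref{ni}) after finitely many steps, and its limit is a
semiregular zero near $x_*$.
\end{quote}
Near a semiregular zero the guide is never used, so the result contains Zeng's
theorem. The new cases include every zero of a square-free holomorphic function
and, more generally, of a reduced local complete intersection, however
degenerate the singularity. They also include systems that are not complete
intersections (Lemma~\ref{l:crit}, Example~\ref{e:more}).

The earlier convergence theorems for Moore--Penrose versions of Newton's
iteration \cite{Chu,DK} assume a Jacobian of constant rank. The
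Levenberg--Marquardt method converges quadratically under a local error bound
\cite{YF,FY}, but that bound implies semiregularity (cf.\ \cite{BI} and
\S\ref{s:as}). Under H\"olderian error bounds and the \L ojasiewicz inequality
there are convergence results with rates that are sublinear in general
\cite{AAFV}. Griewank \cite{Gri} and Izmailov, Kurennoy and Solodov \cite{IKS}
show that certain singular solutions attract Newton-type iterates from large
domains at a linear rate. Our theorem describes when the opposite can be
arranged.

Two other approaches change the system. Deflation \cite{LVZ,DLZ}, and in
particular the strong deflation of Hauenstein and Wampler \cite{HW}, regularizes
the singular zero itself. It applies to zeros that our theorem excludes, but it
needs higher derivatives and the correct ranks of a sequence of enlarged
Jacobians. Probability-one path following \cite{SW} makes the system square by
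slicing and randomization. This requires a choice of dimension and can create
extraneous solutions. Our iteration evaluates only $f$ and $J$.

The idea behind the guide comes from symplectic geometry. As explained in
\S\ref{s:geo}, (\ref{guide}) discretizes an instance of Moser's flow \cite{Mos},
or of Ruan's gradient-Hamiltonian flow \cite{Ruan}. Harada and Kaveh \cite{HK}
used a \L ojasiewicz inequality to continue the latter flow to the singular
fiber of a toric degeneration, and their work is the closest antecedent of our
method. Almost-everywhere convergence is deduced from a density in \cite{Ran},
and returning to a stored point after a failed fast phase is the watchdog
technique of \cite{CPLP}. The contributions here are an explicit discrete
iteration with summable volume distortion, and the resulting necessary and
sufficient condition for quadratic convergence.

\section{Preliminaries}

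Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The
singular values of an $n\times m$ matrix are $\sigma_1\ge\sigma_2\ge\cdots$,
with $\sigma_i=0$ for $i>\min\{m,n\}$. We write $Z=f^{-1}(0)$ and always assume
that $f$ does not vanish identically near the zero under discussion. A mapping
is \emph{smooth} if it is $C^2$ for $\F=\R$, or holomorphic for $\F=\C$.
\emph{Quadratic} convergence to $\hat x$ means
$\|x_{i+1}-\hat x\|=O(\|x_i-\hat x\|^2)$. Lebesgue measure is denoted by $\vol$.
The letters $c,C$ denote positive constants that may change from line to line.

We call a set or function \emph{definable} if it is globally subanalytic.
Dimensions of definable sets are real dimensions. We use the following standard
facts; see \cite{BM,DM} for (F1)--(F5) and \cite[Ch.~5]{YC} for (F6).
\begin{itemize}\itemsep0pt
\item[(F1)] Semialgebraic sets, and restrictions of analytic mappings to closed
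balls in their domains, are definable. So is every set described from definable
data by a first-order formula.
\item[(F2)] If $A$ is definable and $p\in\overline A$, there is a curve
$\gamma$, analytic at $0$, with $\gamma(0)=p$ and $\gamma(t)\in A$ for small
$t>0$.
\item[(F3)] As $t\downarrow0$, a definable real function of $t$ either is
eventually zero or is asymptotic to $\alpha t^\beta$ with $\alpha\ne0$.
\item[(F4)] Definable mappings do not increase dimension, and
$\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.
\item[(F5)] The members of a definable family of sets have a bounded number of
connected components.
\item[(F6)] A bounded definable set of dimension at most $d$ can be covered by
$Ct^{-d}$ balls of radius $t$, for $0<t\le1$.
\end{itemize}
We also need a well-known perturbation bound.

\begin{lemma}\label{l:lip}
If the matrices $A$ and $B$ both have $\sigma_r\ge\frac34\sigma$ and
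$\sigma_{r+1}\le\frac14\sigma$, where $\sigma>0$, then
$\|A_\rkr^\dagger-B_\rkr^\dagger\|_F\le3\sigma^{-2}\|A-B\|_F$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the continuous odd function that vanishes on $[0,\sigma/4]$,
equals $1/t$ for $t\ge3\sigma/4$ and is affine in between. It is
$3\sigma^{-2}$-Lipschitz. For Hermitian $X,Y$ with orthonormal eigenpairs
$(\alpha_i,a_i)$ and $(\beta_j,b_j)$,
\[
 \|\varphi(X)-\varphi(Y)\|_F^2=\sum_{i,j}|\varphi(\alpha_i)-\varphi(\beta_j)|^2
 |a_i^\h b_j|^2\le9\sigma^{-4}\|X-Y\|_F^2 .
\]
Apply this to $X=\left[\begin{smallmatrix}0&A\\A^\h&0\end{smallmatrix}\right]$
and the analogous $Y$. The nonzero blocks of $\varphi(X)$ are $A_\rkr^\dagger$
and its adjoint.
\end{proof}

\section{Almost semiregular zeros of holomorphic mappings}\label{s:as}

Let $z$ be a zero of a smooth $f$ and $r=\rank J(z)$. Let $g$ consist of any $r$
components of $f$ with independent gradients at $z$. Near $z$, the set
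$M=g^{-1}(0)$ is a manifold of dimension $m-r$ over $\F$ containing $Z$, and
\begin{equation}\label{ZM}
 z\text{ is semiregular}\iff Z=M\text{ near }z .
\end{equation}
The right side agrees with the definition by parametrizations in \cite{Zeng}, by
the implicit function theorem and invariance of domain. Thus the zeros near a
semiregular zero are semiregular with the same rank, and the ultrasingular zeros
form a closed subset of the domain. For analytic $f$, both kinds of zeros form
definable sets in every closed ball of the domain. Since the derivative of
$f|_M$ vanishes at $z$, an error bound $\dist(x,Z)\le C\|f(x)\|$ near $z$ forces
$Z=M$. Error bounds therefore fail at all ultrasingular zeros.

For the rest of this section $f$ is holomorphic. Its \emph{normal cone} $\cC$ is
the set of pairs $(z,w)\in Z\times\C^n$ such that
\[
 (z,w)=\lim_{i\to\infty}\big(x_i,\ f(x_i)/\lambda_i\big)
 \quad\text{for some points $x_i$ and numbers }\lambda_i\downarrow0 .
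\]
It is closed over the domain of $f$ and invariant under $(z,w)\mapsto(z,tw)$ for
$t>0$. Taking $x_i=z+\lambda_iu$ shows that
\begin{equation}\label{rng}
 (z,\,J(z)u)\in\cC\qquad\text{for all }z\in Z,\ u\in\C^m .
\end{equation}
Write $\cC=\sr\cup\us$ according as $z$ is semiregular or ultrasingular. Over a
closed ball in the domain these sets are definable. By (F4) their dimension is
at most $2m$, since $\cC\times\{0\}\subset\overline A\setminus A$ for the
$(2m+1)$-dimensional set $A=\{(x,w,\lambda):\lambda>0,\ f(x)=\lambda w\}$.

\begin{definition}[Almost Semiregular Zero]\label{d:as}
A zero $x_*$ of a holomorphic mapping is \emph{almost semiregular} if the part
of $\us$ over some closed ball centered at $x_*$ is empty or has real dimension
less than $2m$.
\end{definition}

Semiregular zeros are almost semiregular. The next lemma gives many more.

\begin{lemma}[Codimension Criterion]\label{l:crit}
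Suppose that the ideal generated by the germs at $x_*$ of the components of $f$
can be generated by $\nu$ elements (one may always take $\nu=n$). Suppose that
the ultrasingular zeros near $x_*$ lie in a complex analytic set of codimension
greater than $\nu$. Then $x_*$ is almost semiregular. In particular, this holds
if $f$ defines a reduced local complete intersection near $x_*$.
\end{lemma}

\begin{proof}
Near $x_*$ we have $f=Ah$ and $h=Bf$, where $h$ has $\nu$ components and $A,B$
are holomorphic matrices. So $f=ABf$, and $w=A(z)B(z)w$ for every
$(z,w)\in\cC$. Hence $\us$ is contained in
$\{(z,A(z)u):z\text{ ultrasingular},\ u\in\C^\nu\}$, whose dimension is less
than $2(m-\nu)+2\nu$. For a reduced local complete intersection, take $\nu$ to
be its codimension. Its smooth points are semiregular, and its singular points
form an analytic set of larger codimension.
\end{proof}

\begin{example}[Beyond complete intersections]\label{e:more}
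The zeros of $(\xi_1\xi_2,\ \xi_1\xi_3)$ in $\C^3$ form a plane and a line. The
zeros of the three $2\times2$ minors of a $2\times3$ matrix form a cone of
codimension two in $\C^6$. In both cases the origin is the only ultrasingular
zero, and Lemma~\ref{l:crit} with $\nu=n$ shows that it is almost semiregular.
On the other hand, the origin is not almost semiregular for
$f=(\xi_1^2,\ \xi_1\xi_2)$ on $\C^2$. This mapping is homogeneous with dense
image, so $\{0\}\times\C^2\subset\us$.
\end{example}

\begin{remark}[On terminology]
The set $\cC$ underlies the normal cone of intersection theory \cite{Ful}, which
has pure complex dimension $m$. In that language, Definition~\ref{d:as} says
that every distinguished variety through $x_*$ is a generically reduced
component of the zero scheme. We do not use this description.
\end{remark}

\section{Newton trials}

Let $0<\delta:=\|f(y)\|<1$, and let $r$ be the number of singular values of
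$J(y)$ that are at least $\delta^{1/4}$. The \emph{trial from $y$} is the
iteration (\ref{ni}) from $z_0=y$, continued as long as
\begin{equation}\label{test}
 \|f(z_j)\|\le2^{-j}\delta,\qquad \sigma_r(J(z_j))\ge\delta^{1/4},\qquad
 \sigma_{r+1}(J(z_j))\le2^{-j}\delta^{1/2}.
\end{equation}
The trial \emph{fails} if $r=0$, or as soon as (\ref{test}) is violated. It
\emph{succeeds} if it never fails. Every step taken in a trial satisfies
\begin{equation}\label{step}
 \|z_{j+1}-z_j\|\le2^{-j}\delta^{3/4}.
\end{equation}
Thus the trial stays within $2\delta^{3/4}$ of $y$; this closed ball will always
lie in the domain. A successful trial converges to a zero at which $J$ has rank
exactly $r$.

The first lemma is Zeng's theorem with the constants kept in a form that we need
later. Fix a closed ball $K$ in the domain of $f$. Let $z$ be a zero in its
interior with $r=\rank J(z)\ge1$. Call $\varrho\in(0,1]$ \emph{admissible} for
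$z$ if every $x$ with $\|x-z\|\le\varrho$ satisfies $x\in K$,
$\sigma_r(J(x))>\sigma_{r+1}(J(x))$, $N_r(x)\in K$ and
\begin{gather*}
 \sigma_r(J(x))\ge\varrho,\qquad \varrho\,\|f(x)\|\le\|x-z\|,\\
 \varrho\,\sigma_{r+1}(J(x))\le\|f(x)\|,\qquad
 \varrho\,\|f(N_r(x))\|\le\|f(x)\|^2 .
\end{gather*}
Every smaller positive number is then admissible too.

\begin{lemma}[Trials near a Semiregular Zero]\label{l:near}
Let $f$ be smooth.
\begin{itemize}\itemsep0pt
\item[\rm(a)] If $z$ is semiregular, a single $\varrho$ is admissible for all
zeros in a neighborhood of $z$.
\item[\rm(b)] If $\varrho$ is admissible for $z$ and
$\|y-z\|\le(\varrho/2)^5$, then the iteration {\rm(\ref{ni})} from $y$ stays
within $3\varrho^{-2}\|y-z\|$ of $z$ and converges quadratically to a zero. If
$f(y)\ne0$, it is the trial from $y$, and this trial succeeds.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x$ near $z$ let $\bar x$ be a nearest zero. Since $g$ in (\ref{ZM}) is
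a submersion, $\|x-\bar x\|\le C\|g(x)\|\le C\|f(x)\|$. As $J(\bar x)$ has rank
$r$, Weyl's inequality gives $\sigma_{r+1}(J(x))\le C\|f(x)\|$, while
$\sigma_r(J(x))\ge c$. With $f$ and $J$ evaluated at $x$, Taylor's formula gives
$f=J(x-\bar x)+O(\|f\|^2)$ and
\[
 f(N_r(x))=(I-JJ_\rkr^\dagger)f+O(\|f\|^2)
 =(J-J_\rkr)(x-\bar x)+O(\|f\|^2)=O(\|f\|^2).
\]
These bounds are uniform near $z$, where $f$ is also Lipschitz. This proves (a).

(b) We have $\delta=\|f(y)\|\le\|y-z\|/\varrho\le\varrho^4/32$. By induction on
$j$,
\[
 \|f(z_j)\|\le2^{-j}\delta,\quad \|z_{j+1}-z_j\|\le\|f(z_j)\|/\varrho,\quad
 \|z_j-z\|\le\|y-z\|+2\delta/\varrho\le3\varrho^{-2}\|y-z\|\le\varrho,
\]
and the residual is at least halved at each step. So the $z_j$ converge to a
zero $\hat z$, and
\[
 \|z_{j+1}-\hat z\|\le2\|f(z_{j+1})\|/\varrho\le2\|f(z_j)\|^2/\varrho^2
 \le C\|z_j-\hat z\|^2 .
\]
Finally $\sigma_r(J(z_j))\ge\varrho\ge\delta^{1/4}$ and
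$\sigma_{r+1}(J(z_j))\le2^{-j}\delta/\varrho\le2^{-j}\delta^{1/2}$. Hence the
trial selects the rank $r$ and passes (\ref{test}) for all $j$.
\end{proof}

The test (\ref{test}) does not certify that the limit is semiregular. The next
lemma shows that it is almost never misled.

\begin{lemma}[Misleading Trials]\label{l:null}
Let $f$ be holomorphic and let $K'$ be a compact subset of the interior of $K$.
There is $\delta_0>0$ such that the following set has measure zero: the points
$y\in K'$ with $0<\|f(y)\|\le\delta_0$ from which the trial succeeds with an
ultrasingular limit.
\end{lemma}

\begin{proof}
Let $B_r$ be the Borel set of such points whose trial has rank $r$. Let
$\pi:B_r\to U_r$ send each point to the limit of its trial, where $U_r$ is the
set of ultrasingular zeros of rank $r$. By (\ref{ZM}), $U_m$ is empty, so let
$r<m$. Near a point of $U_r$, the set $Z$ is a proper analytic subset of a
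connected complex manifold of dimension $m-r$. Hence $U_r$ has zero
$2(m-r)$-dimensional Hausdorff measure.

Fix $y\in B_r$ and put $\delta=\|f(y)\|$. Let $D$ be the ball of radius
$3\delta^{3/4}$ about $y$. If $\delta_0$ is small, then $D\subset K$, and Weyl's
inequality gives $\sigma_r(J)\ge\frac34\delta^{1/4}$ and
$\sigma_{r+1}(J)\le\frac14\delta^{1/4}$ on $D$. Put $G=J_\rkr^\dagger$, and let
$Q=I-GJ$ be the orthogonal projection onto the kernel of $J_\rkr$. On $D$ we
have $QG=0$ and $\|G\|\le2\delta^{-1/4}$. By Lemma~\ref{l:lip}, $G$ and $Q$ are
$C\delta^{-1/2}$-Lipschitz there. The constants in this proof depend only on $f$
and $K$.

Let $V$ be the range of $Q(y)$. Take $a,b\in B_r$ in a sufficiently small
neighborhood of $y$, with $a-b\in V$. Their trials $a_j,b_j$ stay in $D$, with
residuals at most $2^{1-j}\delta$ and steps at most $2^{1-j}\delta^{3/4}$. Put
$d_j=a_j-b_j$ and $Q_j=Q(a_j)$. By continuity of $Q$ we have
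$\|d_0\|\le2\|Q_0d_0\|$. Write $f(a_j)-f(b_j)=J(a_j)d_j+\tau_j$, where
$\|\tau_j\|\le C\|d_j\|^2\le C\delta^{3/4}\|d_j\|$. Then
\[
 d_{j+1}=Q_jd_j-G(a_j)\tau_j-\big(G(a_j)-G(b_j)\big)f(b_j).
\]
The second term on the right has norm at most $C\delta^{1/2}\|d_j\|$ and is
annihilated by $Q_j$. The third has norm at most $C2^{-j}\delta^{1/2}\|d_j\|$.
Also $\|Q_{j+1}-Q_j\|\le C2^{-j}\delta^{1/4}$. For small $\delta_0$, therefore,
\[
 \|d_{j+1}\|\le\|Q_jd_j\|+\tfrac18\|d_j\|,\qquad
 \|Q_{j+1}d_{j+1}\|\ge\|Q_jd_j\|-2^{-j-3}\|d_j\| .
\]
If $\|d_j\|\le2\|Q_jd_j\|$, these give
$\|Q_{j+1}d_{j+1}\|\ge(1-2^{-j-2})\|Q_jd_j\|$ and
$\|d_{j+1}\|\le\frac53\|Q_{j+1}d_{j+1}\|$. By induction both hold for all $j$.
Since $\prod_{j\ge0}(1-2^{-j-2})\ge\frac12$, we obtain
\[
 \|\pi(a)-\pi(b)\|\ge\tfrac14\|a-b\| .
\]
So, near $y$, each slice of $B_r$ parallel to $V$ is a Lipschitz image of a
subset of $U_r$. It therefore has measure zero in its $2(m-r)$-dimensional
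plane. By Fubini's theorem $B_r$ has measure zero near $y$, and countably many
such neighborhoods cover $B_r$.
\end{proof}

\section{The guide and its volume}\label{s:guide}

In this section $f$ is real analytic or holomorphic and $x_*$ is any zero. For
$i=1,2,3$ let $K_i$ be the closed ball of radius $i\rho$ about $x_*$, where
$K=K_3$ lies in the domain. Constants depend only on $f$ and $K$. For real
$k\ge1$ define the following functions of $x$:
\[
 H_k=I+kJ^\h J,\qquad v_k=H_k^{-1}J^\h f,\qquad e_k=f-kJv_k,\qquad
 p_k(x)=\big(x,\sqrt k\,f(x)\big).
\]
Thus $\Phi_k(x)=x-\frac12v_k(x)$. Put
\[
 R_k=\{x\in K_2:\sqrt k\,\|f(x)\|\le3\},\qquad
 R_k^+=\{x\in K_3:\sqrt k\,\|f(x)\|\le4\}.
\]

\begin{lemma}[A \L ojasiewicz Inequality]\label{l:loj}
There is $\theta\in(0,\frac12]$ such that, for $k\ge1$ and $x\in R_k^+$,
\begin{equation}\label{ve}
 \|v_k(x)\|\le Ck^{-1-\theta},\qquad \|e_k(x)\|\le Ck^{-1/2-\theta}.
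\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=k^{-1/2}$. The normal equations show that
\[
 q(x,\lambda):=\min_u\big(\|u\|^2+\lambda^{-2}\|f(x)-J(x)u\|^2\big)
 =k^2\|v_k\|^2+k\|e_k\|^2 ,
\]
the minimizer being $u=kv_k$. The supremum of $q(\cdot,\lambda)$ over $R_k^+$ is
a definable function of $\lambda$, bounded by $16$. By (F3) it suffices to show
that it tends to $0$ with $\lambda$.

Suppose not. By compactness and (F2), there is a curve $(x,w,\lambda)(t)$,
analytic at $0$, such that $\lambda(0)=0$ and, for small $t>0$, we have
$\lambda>0$, $f(x)=\lambda w$ and $q(x,\lambda)\ge c$. Differentiation gives
$Jx'=\lambda'w+\lambda w'$. For $u=(\lambda/\lambda')x'$ this means
$f-Ju=-(\lambda^2/\lambda')w'$. Hence
\[
 q(x,\lambda)\le(\lambda/\lambda')^2\big(\|x'\|^2+\|w'\|^2\big)=O(t^2),
\]
a contradiction.
\end{proof}

For $0<\|f(x_0)\|<1$, let $k_0=k_0(x_0)$ be the power of two with
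\begin{equation}\label{k0}
 1\le k_0\|f(x_0)\|^2<2 .
\end{equation}
The \emph{guide from $x_0$} is the sequence $(y_k)_{k\ge k_0}$ given by
$y_{k_0}=x_0$ and (\ref{guide}). Note that $k_0\to\infty$ as $x_0\to x_*$.

\begin{lemma}[Convergence of the Guide]\label{l:conf}
There is an open ball $\Omega_0\subset K_1$ about $x_*$ with the following
property. For every $x_0\in\Omega_0\setminus Z$ there is a pair
$\hat p(x_0)=(\hat y,\hat w)$ with $\hat y\in Z$ such that, for all $k\ge k_0$,
\begin{equation}\label{conf}
 y_k\in K_2,\qquad \tfrac12\le\sqrt k\,\|f(y_k)\|\le2,\qquad
 \|p_k(y_k)-\hat p(x_0)\|\le Ck^{-\theta}.
\end{equation}
In particular $\hat p(x_0)\in\cC$ if $f$ is holomorphic.
\end{lemma}

\begin{proof}
Let $k$ be large and $x\in R_k$. By (\ref{ve}), $\Phi_k(x)\in K_3$. Since
$Jv_k=(f-e_k)/k$,
\[
 f(\Phi_k(x))=\big(1-\tfrac1{2k}\big)f(x)+\tfrac1{2k}e_k+O(\|v_k\|^2).
\]
Moreover $\sqrt{k+1}\,(1-\frac1{2k})=\sqrt k\,(1+O(k^{-2}))$. So (\ref{ve})
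gives
\[
 \|p_{k+1}(\Phi_k(x))-p_k(x)\|\le Ck^{-1-\theta}.
\]
Choose $\Omega_0$ so small that
$\sum_{k\ge k_0}Ck^{-1-\theta}\le\min\{\rho,\frac12\}$ for all its points
outside $Z$. The first two assertions of (\ref{conf}) follow by induction from
(\ref{k0}). The third follows by summing the increments, and the second implies
$f(\hat y)=0$.
\end{proof}

The next lemma is the central step. It needs both holomorphy and the factor
$\frac12$ in (\ref{guide}). We write $\det_\R$ for the determinant of a
real-linear map of $\C^m=\R^{2m}$.

\begin{lemma}[Near Preservation of Volume]\label{l:vol}
Let $f$ be holomorphic. For all large $k$ the mapping $\Phi_k$ is injective on
$R_k$ and, uniformly for $x\in R_k$,
\begin{equation}\label{liou}
 \frac{\det H_{k+1}(\Phi_k(x))}{\det H_k(x)}\;{\det}_\R D\Phi_k(x)
 =\exp\big(O(k^{-1-2\theta})\big).
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $k$ from $H,v,e$. Let $J'(\xi)$ be the derivative of $J$ in
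the direction $\xi$. It is complex-linear in $\xi$, and $J'(\xi)v=J'(v)\xi$.
The SVD of $J$ shows that
\begin{equation}\label{Hb}
 \|H^{-1/2}\|\le1,\qquad \|JH^{-1/2}\|\le k^{-1/2},\qquad
 \|H^{-1}J^\h J\|\le k^{-1}.
\end{equation}
Differentiating $Hv=J^\h f$ in the direction $\xi$ gives
\begin{equation}\label{Dv}
 Dv\,\xi=H^{-1}J^\h\big(J-kJ'(v)\big)\xi+H^{-1}J'(\xi)^\h e .
\end{equation}
By (\ref{ve}) and (\ref{Hb}), $\|Dv\|\le Ck^{-1/2-\theta}$ on $R_k^+$.

Suppose $a,b\in R_k$ and $\Phi_k(a)=\Phi_k(b)$. Then
$\|a-b\|\le Ck^{-1-\theta}$. For large $k$ the segment $[a,b]$ thus lies in
$R_k^+$, where $\|Dv\|\le1$. Hence
$\|a-b\|=\frac12\|v(a)-v(b)\|\le\frac12\|a-b\|$, and $a=b$.

Now let $x\in R_k$ and put
\[
 T=\tr(H^{-1}J^\h J)-k\re\tr\big(H^{-1}J^\h J'(v)\big).
\]
The first term of (\ref{Dv}) is complex-linear in $\xi$, with real trace $2T$.
The second is conjugate-linear, so its real trace is zero. Since
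$\log\det(I+X)=\tr X+O(\|X\|^2)$ for small $X$,
\begin{equation}\label{d1}
 \log{\det}_\R D\Phi_k(x)=-T+O(k^{-1-2\theta}).
\end{equation}
Next let $E=J(\Phi_k(x))-J(x)=-\frac12J'(v)+O(\|v\|^2)$, so that
$\|E\|\le Ck^{-1-\theta}$. The quotient in (\ref{liou}) equals $\det(I+X)$ with
\[
 X=H^{-1/2}\Big(J^\h J+(k+1)\big(J^\h E+E^\h J+E^\h E\big)\Big)H^{-1/2}.
\]
By (\ref{ve}) and (\ref{Hb}), $\|X\|\le Ck^{-1/2-\theta}$ and
\begin{align*}
 \tr X&=\tr(H^{-1}J^\h J)+2(k+1)\re\tr(H^{-1}J^\h E)+O(k^{-1-2\theta})\\
 &=T+O(k^{-3/2-\theta})+O(k^{-1-2\theta}).
\end{align*}
As $\theta\le\frac12$, we get $\log\det(I+X)=T+O(k^{-1-2\theta})$. Adding
(\ref{d1}) proves (\ref{liou}).
\end{proof}

Call the sets $L_\ell=\{x_0\in\Omega_0\setminus Z:k_0(x_0)=\ell\}$, where $\ell$
is a power of two, the \emph{layers}. By (\ref{conf}), $\hat p$ is continuous on
each layer.

\begin{lemma}[Non-concentration]\label{l:ball}
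Let $f$ be holomorphic and $\Omega_0$ sufficiently small. There is a constant
$C$ such that, for all layers $L_\ell$, all $p\in\C^m\times\C^n$ and all $t>0$,
\[
 \vol\{x_0\in L_\ell:\|\hat p(x_0)-p\|\le t\}\le Ct^{2m}.
\]
Moreover, if $B\subset\C^m$ has measure zero, then so does the set of
$x_0\in\Omega_0\setminus Z$ whose guide meets $B$.
\end{lemma}

\begin{proof}
Put $Y_k=\Phi_{k-1}\circ\cdots\circ\Phi_\ell$, which is real analytic on an open
set containing $L_\ell$. By Lemmas~\ref{l:conf} and~\ref{l:vol} it is injective
on $L_\ell$. Since $\sum k^{-1-2\theta}<\infty$,
\begin{equation}\label{low}
 \det H_k(Y_k(x_0))\,{\det}_\R DY_k(x_0)\ge c\det H_\ell(x_0)\ge c
 \qquad(x_0\in L_\ell),
\end{equation}
with $c$ independent of $k$ and $\ell$. In particular $Y_k$ is a local
diffeomorphism at each point of $L_\ell$. There are countably many pairs
$(\ell,k)$, so the last assertion follows.

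Let $A$ be the set whose volume is to be bounded. By (\ref{conf}), for large $k$
the set $Y_k(A)$ lies in $W=\{x\in K_2:\|p_k(x)-p\|\le2t\}$. Changing variables
and using (\ref{low}),
\[
 c\,\vol(A)\le\int_W\det H_k\,dx .
\]
The matrix $H_k$ is the Gram matrix of the complex Jacobian of $p_k$. By the
Cauchy--Binet formula, $\det H_k$ is the sum of the real Jacobian determinants
of the $\binom{m+n}m$ holomorphic mappings $\psi$ formed from $m$ of the
components of $p_k$. Each $\psi$ maps $W$ into a ball of radius $2t$ in $\C^m$.
A point where its Jacobian determinant is nonzero is isolated in its fiber. By
(F5), the number of such points in $K_2\cap\psi^{-1}(u)$ is bounded
independently of $k$ and $u$. The area formula now gives
$\int_W\det H_k\,dx\le Ct^{2m}$.
\end{proof}

\section{Convergence theorems}

\begin{itemize}
\item[] \textbf{Algorithm 1: The guided Newton's iteration}
\item[] Input: $f$, $J$ and a point $x_0$ with $0<\|f(x_0)\|<1$.
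\begin{itemize}
\item determine $k_0$ from (\ref{k0}) and set $y_{k_0}=x_0$
\item for $k=k_0,\,k_0+1,\ldots$ do
\begin{itemize}
\item run the trial from $y_k$ until it fails, if it ever does
\item take the guide step $y_{k+1}=\Phi_k(y_k)$
\end{itemize}
\end{itemize}
\end{itemize}
The \emph{iterates} $x_0,x_1,\ldots$ are the guide points and trial points in
the order in which they are computed. Each costs one evaluation of $f$ and $J$
and one SVD. Once a successful trial has begun, Algorithm~1 is the rank-$r$
Newton's iteration.

\begin{theorem}[Convergence Theorem]\label{t:main}
Let $x_*$ be a zero of a smooth mapping $f$ and let $\Omega_1$ be a neighborhood
of $x_*$. There is a neighborhood $\Omega_0$ of $x_*$ such that the following
hold for Algorithm~1 with $x_0\in\Omega_0\setminus Z$.
\begin{itemize}
\item[\rm(i)] If $x_*$ is semiregular, then for every $x_0$ the iterates are
those of {\rm(\ref{ni})} with $r=\rank J(x_*)$. They converge quadratically to
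a semiregular zero in $\Omega_1$.
\item[\rm(ii)] If $f$ is analytic and $x_*$ is arbitrary, then for every $x_0$
the iterates stay in $\Omega_1$ and converge to a zero in $\Omega_1$. If that
zero is semiregular, then some trial succeeds and the convergence is quadratic.
\item[\rm(iii)] If $f$ is holomorphic and $x_*$ is almost semiregular, then for
almost every $x_0$ the iterates converge quadratically to a semiregular zero in
$\Omega_1$. Furthermore, there are $C,a>0$ such that, for all $k\ge1$,
\begin{equation}\label{tail}
 \vol\{x_0\in\Omega_0\setminus Z:\text{\rm more than $k$ guide steps are taken}\}
 \le Ck^{-a}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{l:near} with $z=x_*$, since all zeros near
$x_*$ are semiregular.

(ii) In \S\ref{s:guide} choose $\rho$ so that $K_3\subset\Omega_1$. By
(\ref{conf}) and (\ref{step}), the trial from $y_k$ stays within $Ck^{-3/8}$ of
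$y_k\in K_2$. So all iterates lie in $K_3$ if $\Omega_0$ is small. If every
trial fails, the iterates converge to the zero $\hat y$. It is ultrasingular,
because otherwise Lemma~\ref{l:near} would make all late trials succeed. If a
trial of rank $r$ succeeds, the iterates converge to a zero of rank $r$ in the
interior of $K_3$. When that zero is semiregular, Lemma~\ref{l:near} applies to
the tail of the trial and gives quadratic convergence.

(iii) Take $\rho$ so small that $K_3$ also lies in the ball of
Definition~\ref{d:as}. Take $\Omega_0$ so small that Lemma~\ref{l:ball} holds
and all guide points satisfy $\|f(y_k)\|\le\delta_0$, where $\delta_0$ is given
by Lemma~\ref{l:null} for $K'=K_2$. Put
\[
 \cC_0=\{(z,w)\in\cC:z\in K_2,\ \|w\|\le2\},\qquad S=\cC_0\cap\us .
\]
Both sets are compact and definable, $\dim S\le2m-1$, and
$\hat p(x_0)\in\cC_0$. If $S$ is empty, the distance to it is $+\infty$. Cover
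$S$ by $Ct^{1-2m}$ balls of radius $t$ using (F6), and apply Lemma~\ref{l:ball}
to the concentric balls of radius $2t$. For every layer and $0<t\le1$ this gives
\begin{equation}\label{nearS}
 \vol\{x_0\in L_\ell:\dist(\hat p(x_0),S)<t\}\le Ct .
\end{equation}

Let $Z_t$ be the projection to $\C^m$ of $\{p\in\cC_0:\dist(p,S)\ge t\}$. It is
a compact set of semiregular zeros. By Lemma~\ref{l:near}(a) and compactness,
some $\varrho$ is admissible for all points of $Z_t$. The supremum of these
$\varrho$ is a positive function of $t$, and it is definable by (F1). By (F3)
there is $N\ge1$ such that $t^N$ is admissible for all points of $Z_t$ when $t$
is small.

Let $k$ be a large integer and $t=k^{-\theta/(6N)}$. Suppose that
$k_0(x_0)\le k$ and $\dist(\hat p(x_0),S)\ge t$. Then $\hat y\in Z_t$ and
\[
 \|y_k-\hat y\|\le Ck^{-\theta}=Ct^{6N}\le(t^N/2)^5 .
\]
By Lemma~\ref{l:near}(b) the trial from $y_k$ succeeds, so Algorithm~1 takes at
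most $k-k_0$ guide steps. There are at most $1+\log_2k$ layers with
$\ell\le k$. By (\ref{nearS}), they contribute at most
$C(1+\log_2k)\,k^{-\theta/(6N)}$ to the left side of (\ref{tail}).

On the remaining layers $\|f(x_0)\|^2<2/k$. The definable function
\[
 s\mapsto\max\{\dist(x,Z\cap K):x\in K,\ \|f(x)\|\le s\}
\]
tends to $0$ with $s$. By (F3), these layers therefore lie within $Ck^{-b}$ of
$Z\cap K$ for some $b>0$. Since $\dim(Z\cap K)<2m$, their total volume is at
most $Ck^{-b}$ by (F6). This proves (\ref{tail}).

Letting $k\to\infty$ in (\ref{tail}), we see that some trial succeeds for almost
every $x_0$. By Lemma~\ref{l:null} and the last assertion of Lemma~\ref{l:ball},
for almost every $x_0$ no trial from a guide point succeeds with an
ultrasingular limit. Hence the limit is almost always semiregular, and (ii)
completes the proof.
\end{proof}

The hypothesis of part (iii) cannot be weakened.

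\begin{theorem}[Converse Theorem]\label{t:conv}
Let $x_*$ be a zero of a holomorphic mapping that is not almost semiregular.
Then every neighborhood of $x_*$ contains a nonempty open set such that, from
almost every $x_0$ in it, the iterates of Algorithm~1 converge to an
ultrasingular zero and
\[
 \limsup_{i\to\infty}\ \sqrt i\,\|f(x_i)\|\ge\tfrac12 .
\]
In particular the errors are not bounded by any geometrically decreasing
sequence.
\end{theorem}

\begin{proof}
Take $\Omega_0$ as in Theorem~\ref{t:main}(ii), inside the given neighborhood,
and so small that Lemmas~\ref{l:null} and~\ref{l:ball} apply as above. The part
of $\us$ over $\Omega_0$ has dimension $2m$. Its intersection with
$\overline{\sr}$ has smaller dimension by (F4), and so does its intersection
with $Z\times\{0\}$. Hence there is $(z,w)\in\us\setminus\overline{\sr}$ with
$z\in\Omega_0$ and $w\ne0$. By invariance under scaling we may assume
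$\|w\|=1$, and the segment $\Gamma=\{(z,tw):1\le t\le2\}$ is at distance at
least $3\eta$ from $\sr$ for some $\eta>0$.

For $\eps>0$ let $O_\eps$ be the set of $x_0\in\Omega_0\setminus Z$ such that
$(x_0,f(x_0)/\|f(x_0)\|)$ is at distance less than $\eps$ from $(z,w)$. It is
open, and it is nonempty by the definition of $\cC$. For $x_0\in O_\eps$,
(\ref{k0}) shows that $p_{k_0}(x_0)$ is within $2\eps$ of $\Gamma$ and that
$k_0\ge c\,\eps^{-2}$. If $\eps$ is small, then by (\ref{conf}) all the points
$p_k(y_k)$ are within $\eta$ of $\Gamma$.

Suppose that the trial from such a $y_k$ succeeds, with limit $\hat z$. Then
$\|y_k-\hat z\|\le Ck^{-3/8}$, so with $u=\sqrt k\,(y_k-\hat z)$,
\[
 p_k(y_k)=\big(\hat z,\ J(\hat z)u\big)+O(k^{-1/4}).
\]
The pair on the right belongs to $\cC$ by (\ref{rng}). For small $\eps$ it is
within $2\eta$ of $\Gamma$, so $\hat z$ is ultrasingular. By
Lemmas~\ref{l:null} and~\ref{l:ball}, this happens only for $x_0$ in a set of
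measure zero.

For all other $x_0\in O_\eps$ every trial fails, and the limit is ultrasingular
by Theorem~\ref{t:main}(ii). Each $y_k$ then occurs as an iterate $x_i$ with
$i\ge k-k_0$. At these indices (\ref{conf}) gives
$\|f(x_i)\|\ge\frac12(i+k_0)^{-1/2}$.
\end{proof}

\section{A geometric interpretation}\label{s:geo}

This section explains the choice of guide and is not used in the proofs. The
image of $p_k$ is the graph of $\sqrt k\,f$, and $\det H_k\,dx$ is its volume
element. These graphs are the fibers $\lambda=k^{-1/2}$ of the family
$f(x)=\lambda w$. As $k\to\infty$ they steepen and tend to $\cC$. This is the
deformation to the normal cone \cite[Ch.~5]{Ful}. A point that travels with the
graphs, always moving perpendicularly to them, obeys
\[
 \frac{dx}{dk}=-\tfrac12\big(I+kJ^\h J\big)^{-1}J^\h f .
\]
Up to a change of time this is the gradient-Hamiltonian flow of the family,
which preserves the symplectic forms, and hence the volumes, of the fibers
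\cite{Ruan,HK}. The guide is Euler's method for this equation with unit steps.
It is also a short Levenberg--Marquardt step with parameter $1/k$.

A set of initial iterates of positive volume therefore cannot be squeezed onto a
lower-dimensional part of $\cC$. Almost semiregularity says exactly that the
part of $\cC$ over the ultrasingular zeros is lower-dimensional.

\section{A note on the hypotheses}

Theorem~\ref{t:main}(iii) uses a guide, excludes a null set, and works over
$\C$. None of the three can be dropped from its statement. Each example below is
a square-free polynomial, so over $\C$ the origin is almost semiregular by
Lemma~\ref{l:crit}.

\begin{example}[The unguided iteration]\label{e:cycle}
Let $P(\zeta)=\zeta^3-2\zeta+2$ and, for small $\eps>0$,
\[
 f(\xi_1,\xi_2)=\xi_1^3-2\eps^2\xi_1\xi_2^2+2\eps^3\xi_2^3
 =(\eps\xi_2)^3P(\zeta),\qquad \zeta=\xi_1/(\eps\xi_2).
\]
Put $P_1=3P-\zeta P'$ and $\Delta=|P'|^2+\eps^2|P_1|^2$. The rank-one Newton's
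iteration reads
\[
 \xi_2\mapsto\xi_2\big(1-\eps^2P\overline{P_1}/\Delta\big),\qquad
 \zeta\mapsto\frac{\zeta-P\overline{P'}/\Delta}{1-\eps^2P\overline{P_1}/\Delta}.
\]
As $\eps\to0$, the second map tends uniformly near $0$ and $1$ to Newton's map
of $P$, which has the classical superattracting cycle $0\mapsto1\mapsto0$. So
there are two closed discs about $0$ and $1$, free of roots of $PP'$, that are
mapped into each other for all small $\eps$. On the open cone where $\zeta$ lies
in these discs, $\zeta$ stays away from the roots of $P$, and each step
multiplies $|\xi_2|$ by at least $\frac12$. The iterates can thus converge to no
zero except the origin, and to the origin at best linearly.
\end{example}

\begin{example}[The exceptional set]
Let $f=\xi_1\xi_2$ and take $x_0\neq0$ small on the line $\xi_1=\xi_2$. The
guide stays on this line. There $\|J\|=\sqrt2\,|f|^{1/2}<|f|^{1/4}$, so every
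trial has $r=0$ and fails. By (\ref{conf}) the iterates converge sublinearly to
the origin.
\end{example}

\begin{example}[Real arithmetic]
Let $f=\xi_2^2-\xi_1^3$ on $\R^2$ and take $x_0$ small with $\xi_1<0$. A guide
step multiplies $\xi_1$ by $1+\frac32\xi_1f/(1+k\|J\|^2)>0$, so $\xi_1$ stays
negative. In that region $\|J\|\le2f^{1/2}<f^{1/4}$, and every trial fails. Thus
an open set of real initial iterates converges sublinearly to the cusp, whereas
almost every complex initial iterate near the cusp leads to quadratic
convergence.
\end{example}

\section{Conclusion}

With a first-order safeguard, the quadratic convergence of the rank-$r$ Newton's
iteration extends from semiregular zeros to almost all initial iterates near
almost semiregular zeros. For this iteration and holomorphic systems, that class
is exact. The guide itself is slow, since its residual is of order $k^{-1/2}$,
and our proof does not make the constants in (\ref{tail}) explicit. We leave
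open whether longer guide steps keep the same convergence property, and whether
the theorem has a counterpart for empirical data.

\begin{thebibliography}{99}\small\itemsep0pt

\bibitem{AAFV} M. Ahookhosh, F. J. Arag\'on Artacho, R. M. T. Fleming and
P. T. Vuong, \emph{Local convergence of the Levenberg--Marquardt method under
H\"older metric subregularity}, Adv. Comput. Math. 45 (2019); arXiv:1703.07461.

\bibitem{BI} R. Behling and A. Iusem, \emph{The effect of calmness on the
solution set of systems of nonlinear equations}, Math. Program. 137 (2013).

\bibitem{BM} E. Bierstone and P. D. Milman, \emph{Semianalytic and subanalytic
sets}, Publ. Math. IH\'ES 67 (1988).

\bibitem{CPLP} R. M. Chamberlain, M. J. D. Powell, C. Lemar\'echal and
H. C. Pedersen, \emph{The watchdog technique for forcing convergence in
algorithms for constrained optimization}, Math. Programming Stud. 16 (1982).

\bibitem{Chu} M. T. Chu, \emph{On a numerical treatment for the curve-tracing of
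the homotopy method}, Numer. Math. 42 (1983).

\bibitem{DLZ} B. H. Dayton, T.-Y. Li and Z. Zeng, \emph{Multiple zeros of
nonlinear systems}, Math. Comp. 80 (2011).

\bibitem{DK} J.-P. Dedieu and M.-H. Kim, \emph{Newton's method for analytic
systems of equations with constant rank derivatives}, J. Complexity 18 (2002).

\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and
o-minimal structures}, Duke Math. J. 84 (1996).

\bibitem{FY} J. Fan and Y. Yuan, \emph{On the quadratic convergence of the
Levenberg--Marquardt method without nonsingularity assumption}, Computing 74
(2005).

\bibitem{Ful} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{Gri} A. Griewank, \emph{Starlike domains of convergence for Newton's
method at singularities}, Numer. Math. 35 (1980).

\bibitem{HK} M. Harada and K. Kaveh, \emph{Integrable systems, toric
degenerations and Okounkov bodies}, Invent. Math. 202 (2015); arXiv:1205.5249.

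\bibitem{HW} J. D. Hauenstein and C. W. Wampler, \emph{Isosingular sets and
deflation}, Found. Comput. Math. 13 (2013).

\bibitem{IKS} A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, \emph{Critical
solutions of nonlinear equations: local attraction for Newton-type methods},
Math. Program. 167 (2018).

\bibitem{LVZ} A. Leykin, J. Verschelde and A. Zhao, \emph{Newton's method with
deflation for isolated singularities of polynomial systems}, Theoret. Comput.
Sci. 359 (2006).

\bibitem{Mos} J. Moser, \emph{On the volume elements on a manifold}, Trans.
Amer. Math. Soc. 120 (1965).

\bibitem{Ran} A. Rantzer, \emph{A dual to Lyapunov's stability theorem}, Systems
Control Lett. 42 (2001).

\bibitem{Ruan} W.-D. Ruan, \emph{Lagrangian torus fibration of quintic
hypersurfaces I: Fermat quintic case}, AMS/IP Stud. Adv. Math. 23, Amer. Math.
Soc., 2001.

\bibitem{SW} A. J. Sommese and C. W. Wampler, \emph{The Numerical Solution of
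Systems of Polynomials Arising in Engineering and Science}, World Scientific,
2005.

\bibitem{YF} N. Yamashita and M. Fukushima, \emph{On the rate of convergence of
the Levenberg--Marquardt method}, Computing Suppl. 15 (2001).

\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in
Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{Zeng} Z. Zeng, \emph{A Newton's iteration converges quadratically to
nonisolated solutions too}, Math. Comp. 92 (2023), 2795--2824;
arXiv:2101.09180.

\end{thebibliography}
\end{document}
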